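# On the mean integrated squared error of the Dirichlet-kernel Gasser–Müller estimator: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daayeb, Genest, Khardani, Klutchnikoff and Ouimet [*Statistics* (2026)] determined the asymptotic mean integrated squared error of the Dirichlet-kernel Gasser–Müller (D-GM) regression estimator on the simplex. A short, self-contained proof of their theorem is given under the same assumptions. The bias comes from one integration by parts. The variance comes from the fact that the kernel, divided by its maximum, is a product of powers of a single Lipschitz function with values in $[0,1]$. Their boundary variance formula and central limit theorem are recovered as well, in slightly stronger form.

## 1. Introduction

Kernel regression on a bounded domain is delicate because a kernel of fixed shape does not fit inside the domain near its edge. Gasser and Müller [10], who weight each response by the mass that the kernel gives to a cell around its design point, dealt with this by modifying the kernel near the boundary. Another remedy is to use probability densities carried by the domain itself. On $[0,1]$, this was done with beta densities by Brown and Chen [5] and Chen [6, 7].

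On the simplex, the corresponding kernels are the Dirichlet densities, first used for density estimation by Aitchison and Lauder [2]. Their asymptotic theory was developed by Ouimet and Tolosana-Delgado [14]; see also [3] for minimax rates, [13] for a derivation of the variance through a local normal approximation, and [11] for local linear regression.

The D-GM estimator is due to Daayeb et al. [8], whose main theorem is an expansion of its mean integrated squared error (MISE). Their proof, which appears to be the only one available, imports four results from [14]: a bias expansion, an upper bound on Dirichlet densities, estimates of the $L^2$ norm of the kernel, and a weighted version of these estimates. It also needs a lemma on Riemann sums of the squared kernel, proved by writing the gradient of the kernel in terms of Dirichlet densities with shifted parameters.

The purpose of this note is to replace these five ingredients by two elementary observations. First, an integration by parts expresses the smoothing bias *exactly* as $b$ times the kernel average of a continuous function, where $b$ is the smoothing parameter. Neither moment expansions nor estimates of a Taylor remainder are then needed. Second, the kernel factors as $M_b u_b$, where $M_b$ is its maximum and $u_b$ is a product of powers of $t\mapsto te^{1-t}$. One reads off from this product that $u_b$ is nearly constant on each cell and that $u_b^2=u_{b/2}$. A single application of Stirling's formula, to $M_b$, then gives the variance in the interior, the variance near the boundary, and the bound required for integration. The only outside facts used for the MISE are the divergence theorem, Stirling's formula, and dominated convergence. Earlier uses of the underlying devices are credited in Appendix B.

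Sections 2 and 3 recall the setting and the assumptions of [8]. The results are formulated in Section 4 and proved in Appendix A, using two lemmas established in Appendix B.

## 2. Definitions and notations

Fix an integer $d\ge1$, write $[k]=\{1,\dots,k\}$, and let $\mathcal S_d=\{\boldsymbol s\in[0,1]^d:\|\boldsymbol s\|_1\le1\}$, with interior $\mathrm{Int}(\mathcal S_d)$. Each point $\boldsymbol x\in\mathcal S_d$ is given the extra coordinate $x_{d+1}=1-\|\boldsymbol x\|_1$. For $\boldsymbol s\in\mathcal S_d$ and $b>0$, the Dirichlet kernel is the probability density

$$
\kappa_{\boldsymbol s,b}(\boldsymbol x)=\Gamma(1/b+d+1)\prod_{j=1}^{d+1}\frac{x_j^{s_j/b}}{\Gamma(s_j/b+1)},\qquad \boldsymbol x\in\mathcal S_d, \tag{2.1}
$$

where $0^0=1$. A random vector with this density is denoted by $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$.

The observations are $Y_i=m(\boldsymbol x_i)+\varepsilon_i$ for $i\in[n]$. The design points $\boldsymbol x_i\in\mathcal S_d$ are deterministic, and the errors are independent and centered, with $\mathsf{Var}(\varepsilon_i)=\sigma^2(\boldsymbol x_i)$. Given cells $B_1,\dots,B_n$ that partition $\mathcal S_d$, the D-GM estimator of $m$ is

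$$
\hat m_{n,b}(\boldsymbol s)=\sum_{i=1}^n w_iY_i,\qquad w_i=\int_{B_i}\kappa_{\boldsymbol s,b}(\boldsymbol x)\,\mathrm d\boldsymbol x .
$$

The weights $w_i$ are nonnegative and add up to $1$. The design, the cells, the errors and $b$ may all depend on $n$.

With $\partial_j$ the $j$th partial derivative and $f$ the design density, set

$$
g(\boldsymbol s)=\sum_{j=1}^d\{1-(d+1)s_j\}\,\partial_jm(\boldsymbol s)+\frac12\sum_{j,k=1}^d s_j(\mathbf 1_{\{j=k\}}-s_k)\,\partial_j\partial_km(\boldsymbol s)
$$

and, for $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$ and $\mathcal J\subseteq[d]$,

$$
\psi_{\mathcal J}(\boldsymbol s)=\Big\{(4\pi)^{d-|\mathcal J|}\prod_{j\in[d+1]\setminus\mathcal J}s_j\Big\}^{-1/2},\qquad \psi=\psi_\emptyset,\qquad v=\frac{\psi\,\sigma^2}{f}.
$$

For $a>0$, let

$$
r(a)=\frac{\sqrt{2\pi a}\,(a/e)^a}{\Gamma(a+1)},\qquad
q(a)=\frac{r(a)^2}{r(2a)}=\sqrt{4\pi a}\;\frac{\Gamma(2a+1)}{2^{2a+1}\Gamma^2(a+1)}. \tag{2.2}
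$$

Stirling's formula [1, Eq. 6.1.38] states that

$$
e^{-1/(12a)}<r(a)<1\qquad\text{for all } a>0. \tag{2.3}
$$

Hence $q$ is bounded on $[1,\infty)$ and $q(a)\to1$ as $a\to\infty$.

Both $A=\mathcal O(B)$ and $A\ll B$ mean that $|A|\le CB$ for large $n$ (or small $b$), uniformly in the index $i$ and in the points of the simplex involved. Lebesgue measure is written $\mathrm{vol}$, and $\rightsquigarrow$ stands for convergence in law.

## 3. Assumptions

The hypotheses are those of [8].

- **(A1)** On $\mathcal S_d$, the functions $f$ and $\sigma^2$ are Lipschitz and $m$ is of class $C^2$.
- **(A2)** The functions $f$ and $\sigma^2$ have positive minima on $\mathcal S_d$.
- **(A3)** As $n\to\infty$, one has $b\to0$ and $n^{-1/d}/b\to0$.
- **(A4)** The cells are convex and compact. Moreover:
  - (a) they cover $\mathcal S_d$ and have disjoint interiors;
  - (b) $\boldsymbol x_i\in\mathrm{Int}(B_i)$;
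  - (c) $\mathrm{vol}(\partial B_i)=0$;
  - (d) $\mathrm{diam}(B_i)\ll n^{-1/d}$;
  - (e) $\int_{B_i}f(\boldsymbol x)\,\mathrm d\boldsymbol x=n^{-1}+\mathcal O(n^{-1-1/d})$.

Assumptions (A3) and (A4.d) say that the cells have diameter $\mathrm o(b)$. Across a cell, $m$ therefore varies by $\mathrm o(b)$, and a function with Lipschitz constant $\mathcal O(1/b)$ varies by $\mathrm o(1)$. The first fact is used for the bias and the second for the variance. Assumption (A4.e) is the only link needed between $f$ and the design, and the convexity of the cells is never used.

## 4. Main results

The first two statements describe the estimator at a given point. Their univariate versions go back to Chen [7].

**Proposition 4.1 (Pointwise bias).** *Under (A1)–(A4), uniformly in $\boldsymbol s\in\mathcal S_d$,*

$$
\mathsf E\{\hat m_{n,b}(\boldsymbol s)\}-m(\boldsymbol s)=b\,g(\boldsymbol s)+\mathrm o(b).
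$$

**Proposition 4.2 (Pointwise variance).** *Assume (A1)–(A4), so that $\delta_n=b^{1/2}+n^{-1/d}/b\to0$.*

*(i) Uniformly in $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$, one has $\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}\ll n^{-1}b^{-d/2}\psi(\boldsymbol s)$.*

*(ii) Uniformly over the points $\boldsymbol s$ with $\min_{j\in[d+1]}s_j\ge b$,*

$$
\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}=n^{-1}b^{-d/2}\,v(\boldsymbol s)\Big\{\prod_{j=1}^{d+1}q(s_j/b)+\mathcal O(\delta_n)\Big\}. \tag{4.1}
$$

*In particular, $nb^{d/2}\,\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}\to v(\boldsymbol s)$ for each fixed $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$.*

**Remark 1.** Eq. (4.1) contains the boundary formula of [8, Proposition 4.2]. Let $\boldsymbol s=\boldsymbol s(b)\in\mathrm{Int}(\mathcal S_d)$ satisfy $s_j/b\to\lambda_j\in(1,\infty)$ for $j\in\mathcal J$, with $s_j$ fixed for $j\in[d]\setminus\mathcal J$. Then $s_{d+1}$ has a positive limit, so (4.1) applies for large $n$ and its braces tend to $\prod_{j\in\mathcal J}q(\lambda_j)$. Since $\psi(\boldsymbol s)=b^{-|\mathcal J|/2}\psi_{\mathcal J}(\boldsymbol s)\prod_{j\in\mathcal J}(4\pi s_j/b)^{-1/2}$, Eq. (2.2) gives

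$$
\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}=n^{-1}b^{-(d+|\mathcal J|)/2}\Big\{\frac{\psi_{\mathcal J}(\boldsymbol s)\sigma^2(\boldsymbol s)}{f(\boldsymbol s)}\prod_{j\in\mathcal J}\frac{\Gamma(2\lambda_j+1)}{2^{2\lambda_j+1}\Gamma^2(\lambda_j+1)}+\mathrm o(1)\Big\}.
$$

In [8], this is obtained for $\lambda_j>2$.

Adding the squared bias to the variance yields the mean squared error (MSE).

**Corollary 4.3 (MSE).** *Under (A1)–(A4), for each fixed $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$,*

$$
\mathsf E\big[\{\hat m_{n,b}(\boldsymbol s)-m(\boldsymbol s)\}^2\big]=b^2g^2(\boldsymbol s)+n^{-1}b^{-d/2}v(\boldsymbol s)+\mathrm o(b^2+n^{-1}b^{-d/2}).
$$

The main theorem, which is Theorem 4.4 of [8], asserts that this expansion can be integrated over the whole simplex.

**Theorem 4.4 (MISE).** *Assume (A1)–(A4), and put $I_g=\int_{\mathcal S_d}g^2(\boldsymbol s)\,\mathrm d\boldsymbol s$ and $I_v=\int_{\mathcal S_d}v(\boldsymbol s)\,\mathrm d\boldsymbol s$. Both integrals are finite, and*

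$$
\mathrm{MISE}(\hat m_{n,b})=\int_{\mathcal S_d}\mathsf E\big[\{\hat m_{n,b}(\boldsymbol s)-m(\boldsymbol s)\}^2\big]\mathrm d\boldsymbol s=b^2I_g+n^{-1}b^{-d/2}I_v+\mathrm o(b^2+n^{-1}b^{-d/2}).
$$

*If $g\not\equiv0$ and $d\le3$, the sum of the two leading terms is smallest at $b_{\mathrm{opt}}=\{dI_v/(4nI_g)\}^{2/(d+4)}$, and*

$$
\mathrm{MISE}(\hat m_{n,b_{\mathrm{opt}}})=n^{-4/(d+4)}\Big\{\frac{1+d/4}{(d/4)^{d/(d+4)}}\,I_v^{4/(d+4)}I_g^{d/(d+4)}+\mathrm o(1)\Big\}.
$$

**Remark 2.** If $g(\boldsymbol s)\ne0$ and $d\le3$, the same optimization applies to Corollary 4.3, with $g^2(\boldsymbol s)$ and $v(\boldsymbol s)$ in place of $I_g$ and $I_v$. As in [8], uncorrelated errors suffice for all the statements so far.

The bound on the weights behind Proposition 4.2(i) also gives the limit law.

**Theorem 4.5 (Asymptotic normality).** *Assume (A1)–(A4) with $d\le3$, fix $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$, and put $R_n=n^{1/2}b^{d/4}$. Suppose either that*

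$$
R_n^{-2}\sum_{i=1}^n\mathsf E\big(\varepsilon_i^2\,\mathbf 1_{\{|\varepsilon_i|>\eta R_n\}}\big)\to0\qquad\text{for every }\eta>0, \tag{4.2}
$$

*or that the squared errors, indexed by $i$ and $n$, are uniformly integrable.*

*(i) When $R_nb\to0$, one has $R_n\{\hat m_{n,b}(\boldsymbol s)-m(\boldsymbol s)\}\rightsquigarrow\mathcal N[0,v(\boldsymbol s)]$.*

*(ii) When $n^{2/(d+4)}b\to\nu\in(0,\infty)$, one has $n^{2/(d+4)}\{\hat m_{n,b}(\boldsymbol s)-m(\boldsymbol s)\}\rightsquigarrow\mathcal N[\nu g(\boldsymbol s),\nu^{-d/2}v(\boldsymbol s)]$.*

**Remark 3.** Under (4.2), this is Theorem 4.5 of [8]. The alternative hypothesis covers errors drawn from any fixed centered distribution with finite positive variance.

## Appendix A. Proofs of the main results

### A.1. Proof of Proposition 4.1

As in [8], the Lipschitz property of $m$ removes the cells from the problem:

$$
\big|\mathsf E\{\hat m_{n,b}(\boldsymbol s)\}-\mathsf E\{m(\boldsymbol\xi)\}\big|\le\sum_{i=1}^n\int_{B_i}|m(\boldsymbol x_i)-m(\boldsymbol x)|\,\kappa_{\boldsymbol s,b}(\boldsymbol x)\,\mathrm d\boldsymbol x\ll n^{-1/d}=\mathrm o(b).
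$$

Next, use Hadamard's decomposition

$$
m(\boldsymbol x)-m(\boldsymbol s)=\sum_{j=1}^d(x_j-s_j)F_j(\boldsymbol x),\qquad F_j(\boldsymbol x)=\int_0^1(\partial_jm)\{\boldsymbol s+t(\boldsymbol x-\boldsymbol s)\}\,\mathrm dt .
$$

Here $F_j$ is of class $C^1$, with $\partial_kF_j(\boldsymbol x)=\int_0^1t\,(\partial_j\partial_km)\{\boldsymbol s+t(\boldsymbol x-\boldsymbol s)\}\,\mathrm dt$. Applying Lemma B.1 to each summand gives the exact formula

$$
\mathsf E\{m(\boldsymbol\xi)\}-m(\boldsymbol s)=b\,\mathsf E\{G(\boldsymbol s,\boldsymbol\xi)\},
$$

where

$$
G(\boldsymbol s,\boldsymbol x)=\sum_{j=1}^d\{1-(d+1)x_j\}F_j(\boldsymbol x)+\sum_{j,k=1}^dx_j(\mathbf 1_{\{j=k\}}-x_k)\,\partial_kF_j(\boldsymbol x).
$$

The function $G$ does not depend on $b$, is continuous on the compact set $\mathcal S_d\times\mathcal S_d$, and satisfies $G(\boldsymbol s,\boldsymbol s)=g(\boldsymbol s)$. For each $\eta>0$, there is thus a constant $C_\eta$ such that $|G(\boldsymbol s,\boldsymbol x)-g(\boldsymbol s)|\le\eta+C_\eta\|\boldsymbol x-\boldsymbol s\|_1$ for all $\boldsymbol s$ and $\boldsymbol x$. By (B.2), $\mathsf E\{G(\boldsymbol s,\boldsymbol\xi)\}\to g(\boldsymbol s)$ uniformly in $\boldsymbol s$. $\square$

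### A.2. Proof of Proposition 4.2

The function $\rho=\sigma^2/f$ is Lipschitz and bounded away from zero. For $\boldsymbol x\in B_i$, Assumptions (A1), (A4.d) and (A4.e) give $n\,\mathrm{vol}(B_i)\{f(\boldsymbol x)+\mathcal O(n^{-1/d})\}=1+\mathcal O(n^{-1/d})$. By (A2), it follows that $\mathrm{vol}(B_i)\ll n^{-1}$ and

$$
n\,\mathrm{vol}(B_i)\,\sigma^2(\boldsymbol x_i)=\rho(\boldsymbol x)+\mathcal O(n^{-1/d})=\rho(\boldsymbol s)+\mathcal O(\|\boldsymbol x-\boldsymbol s\|_1+n^{-1/d}). \tag{A.1}
$$

Write $\kappa_{\boldsymbol s,b}=M_bu_b$ as in Lemma B.2. Parts (a) and (c) of that lemma yield

$$
w_i\le\mathrm{vol}(B_i)\,M_b\ll n^{-1}b^{-d/2}\psi(\boldsymbol s). \tag{A.2}
$$

The variance equals $\sum_i\sigma^2(\boldsymbol x_i)w_i^2$ and $\sum_iw_i=1$, so (i) follows.

Now let $\min_js_j\ge b$. By Lemma B.2(b), $w_i=M_b\,\mathrm{vol}(B_i)\{u_b(\boldsymbol x)+\mathcal O(n^{-1/d}/b)\}$ for every $\boldsymbol x\in B_i$. Use this expression for one factor of $w_i^2$, and the definition of $w_i$ for the other. With (A.1), one gets

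$$
\begin{aligned}
n\,\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}&=\sum_{i=1}^n\int_{B_i}n\,\sigma^2(\boldsymbol x_i)\,w_i\,\kappa_{\boldsymbol s,b}(\boldsymbol x)\,\mathrm d\boldsymbol x\\
&=M_b\,\mathsf E\big\{\rho(\boldsymbol s)u_b(\boldsymbol\xi)+\mathcal O(\|\boldsymbol\xi-\boldsymbol s\|_1+n^{-1/d}/b)\big\}\\
&=\rho(\boldsymbol s)\,M_b^2/M_{b/2}+\mathcal O(\delta_nM_b),
\end{aligned}
$$

where the last step uses Lemma B.2(a) and (B.2). Lemma B.2(c) turns this into (4.1). $\square$

### A.3. Proof of Theorem 4.4

The function $g$ is continuous and Proposition 4.1 is uniform, so the integrated squared bias is $b^2I_g+\mathrm o(b^2)$. By Proposition 4.2, $nb^{d/2}\,\mathsf{Var}\{\hat m_{n,b}(\boldsymbol s)\}$ tends to $v(\boldsymbol s)$ at every interior point and is at most a constant times $\psi(\boldsymbol s)$. The function $\psi$ is integrable, being proportional to the Dirichlet$(1/2,\dots,1/2)$ density. By dominated convergence, the integrated variance is $n^{-1}b^{-d/2}\{I_v+\mathrm o(1)\}$, which proves the expansion.

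If $g\not\equiv0$, then $I_g>0$, and $b^2I_g+n^{-1}b^{-d/2}I_v$ is minimal when $b^2I_g=(d/4)\,n^{-1}b^{-d/2}I_v$, that is, at $b_{\mathrm{opt}}$. This choice satisfies (A3) for $d\le3$, because then $2/(d+4)<1/d$. Substituting it into the expansion gives the last claim. $\square$

### A.4. Proof of Theorem 4.5

Put $c_i=R_nw_i$, so that $R_n[\hat m_{n,b}(\boldsymbol s)-\mathsf E\{\hat m_{n,b}(\boldsymbol s)\}]=\sum_ic_i\varepsilon_i$. The summands are independent and centered, and their total variance tends to $v(\boldsymbol s)>0$. By Lindeberg's theorem [4, Theorem 27.2], the sum converges in law to $\mathcal N[0,v(\boldsymbol s)]$ provided that, for every $\eta>0$,

$$
L_n=\sum_{i=1}^nc_i^2\,\mathsf E\big(\varepsilon_i^2\,\mathbf 1_{\{c_i|\varepsilon_i|>\eta\}}\big)\to0 .
$$

By (A.2), $c_i\le C/R_n$ for some $C=C(\boldsymbol s)$, and hence $\sum_ic_i^2\le C\sum_iw_i=C$. With $T_i=\mathsf E(\varepsilon_i^2\,\mathbf 1_{\{|\varepsilon_i|>\eta R_n/C\}})$, one therefore has

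$$
L_n\le C^2R_n^{-2}\sum_{i=1}^nT_i\qquad\text{and}\qquad L_n\le C\max_{i\in[n]}T_i .
$$

The first bound tends to zero under (4.2). The second does under uniform integrability, as $R_n\to\infty$ by (A3).

Claims (i) and (ii) follow on adding the bias from Proposition 4.1. For (ii), note that $n^{2/(d+4)}/R_n\to\nu^{-d/4}$. $\square$

## Appendix B. Technical lemmas

Lemma B.1 is the Stein identity of the Dirichlet distribution, written for the kernel (2.1). The identity is known; see Gan, Röllin and Ross [9, Lemma 3.1] for its generator form and [15] for related operators. Here it takes the place of the moment calculations used for the bias in [14] and, when $d=1$, in [6, 12].

**Lemma B.1.** *Let $\boldsymbol s\in\mathcal S_d$, $b>0$ and $j\in[d]$. For every $F$ of class $C^1$ on $\mathcal S_d$,*

$$
\mathsf E\{(\xi_j-s_j)F(\boldsymbol\xi)\}=b\,\mathsf E\Big[\{1-(d+1)\xi_j\}F(\boldsymbol\xi)+\sum_{k=1}^d\xi_j(\mathbf 1_{\{j=k\}}-\xi_k)\,\partial_kF(\boldsymbol\xi)\Big]. \tag{B.1}
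$$

*Consequently, uniformly in $\boldsymbol s\in\mathcal S_d$,*

$$
\mathsf E(\|\boldsymbol\xi-\boldsymbol s\|_1)\ll b^{1/2}. \tag{B.2}
$$

*Proof.* Consider the vector field $V(\boldsymbol x)=x_j(\boldsymbol e_j-\boldsymbol x)$, where $\boldsymbol e_j$ is the $j$th unit vector of $\mathbb R^d$. One has

$$
\operatorname{div}V=1-(d+1)x_j,\qquad V\cdot\nabla x_k=x_k(\mathbf 1_{\{j=k\}}-x_j)\quad\text{for all }k\in[d+1].
$$

The second relation shows that $V$ is tangent to each face $\{x_k=0\}$, and that $V\cdot\nabla\log\kappa_{\boldsymbol s,b}=(s_j-x_j)/b$ in the interior. Hence

$$
\operatorname{div}(\kappa_{\boldsymbol s,b}FV)=\kappa_{\boldsymbol s,b}\,\big\{(s_j-x_j)F/b+F\operatorname{div}V+V\cdot\nabla F\big\}.
$$

The field $\kappa_{\boldsymbol s,b}FV$ is continuous on $\mathcal S_d$ and of class $C^1$ inside, with bounded divergence. The divergence theorem therefore applies (use it on slightly shrunken simplices and pass to the limit). The flux through the boundary is zero, so the right-hand side integrates to zero, which is (B.1).

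Taking $F(\boldsymbol x)=x_j-s_j$ gives $\mathsf E\{(\xi_j-s_j)^2\}\le(d+1)b$, whence (B.2). $\square$

Lemma B.2 separates the height of the kernel from its shape, as one does in Laplace's method. The use of the Stirling ratio $r$, and the observation that the square of the kernel is proportional to another beta or Dirichlet density, come from [5, 6, 14]. A product of powers is estimated factor by factor, for fixed Dirichlet parameters, in [3, Section 4]. The point here is to choose factors whose maximum is exactly $1$, so that the estimate remains useful as $b\to0$.

**Lemma B.2.** *For $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$, let $M_b=\kappa_{\boldsymbol s,b}(\boldsymbol s)$ and $u_b=\kappa_{\boldsymbol s,b}/M_b$.*

*(a) One has $0\le u_b\le1$ and $\mathsf E\{u_b(\boldsymbol\xi)\}=M_b/M_{b/2}$.*

*(b) If $\min_{j\in[d+1]}s_j\ge b$, then $|u_b(\boldsymbol x)-u_b(\boldsymbol y)|\le(2e/b)\|\boldsymbol x-\boldsymbol y\|_1$ for all $\boldsymbol x,\boldsymbol y\in\mathcal S_d$.*

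*(c) As $b\to0$, uniformly in $\boldsymbol s\in\mathrm{Int}(\mathcal S_d)$,*

$$
M_b\ll b^{-d/2}\psi(\boldsymbol s),\qquad M_b^2/M_{b/2}=\{1+\mathcal O(b)\}\,b^{-d/2}\psi(\boldsymbol s)\prod_{j=1}^{d+1}q(s_j/b).
$$

*Proof.* Let $h(t)=te^{1-t}$. On $[0,\infty)$, one has $0\le h\le1$ and $|h'|\le e$. Because $\sum_{j=1}^{d+1}(s_j-x_j)=0$,

$$
u_b(\boldsymbol x)=\prod_{j=1}^{d+1}(x_j/s_j)^{s_j/b}=\prod_{j=1}^{d+1}h(x_j/s_j)^{s_j/b}. \tag{B.3}
$$

(a) Eq. (B.3) shows that $0\le u_b\le1$ and $u_b^2=u_{b/2}$. Since $\kappa_{\boldsymbol s,b/2}$ integrates to $1$, it follows that $\mathsf E\{u_b(\boldsymbol\xi)\}=M_b\int_{\mathcal S_d}u_{b/2}(\boldsymbol x)\,\mathrm d\boldsymbol x=M_b/M_{b/2}$.

(b) For $a\ge1$, the map $y\mapsto y^a$ is $a$-Lipschitz on $[0,1]$. The $j$th factor on the right of (B.3) is therefore Lipschitz in $x_j$ with constant $(s_j/b)(e/s_j)=e/b$. All the factors lie in $[0,1]$, so

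$$
|u_b(\boldsymbol x)-u_b(\boldsymbol y)|\le\frac eb\sum_{j=1}^{d+1}|x_j-y_j|\le\frac{2e}b\,\|\boldsymbol x-\boldsymbol y\|_1 .
$$

(c) By the definition of $r$,

$$
\frac{s_j^{s_j/b}}{\Gamma(s_j/b+1)}=\frac{(be)^{s_j/b}\,r(s_j/b)}{\sqrt{2\pi s_j/b}},\qquad
\Gamma(1/b+d+1)=\frac{\sqrt{2\pi/b}}{(be)^{1/b}\,r(1/b)}\prod_{k=1}^d(1/b+k).
$$

When these are inserted into (2.1), the powers of $be$ cancel. As $r(1/b)=1+\mathcal O(b)$ by (2.3), what remains is

$$
M_b=\{1+\mathcal O(b)\}\,(2/b)^{d/2}\,\psi(\boldsymbol s)\prod_{j=1}^{d+1}r(s_j/b),
$$

where the factor in braces does not depend on $\boldsymbol s$. The first claim follows from $r<1$. The second follows by using this formula at $b$ and at $b/2$, together with (2.2). $\square$
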